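# A sharp tower-type rate of recurrence for bounded orbits of projections in arbitrary order in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $N$ closed convex subsets of a Hilbert space are projected onto in cyclic order, the iterates close a cycle up to an error $\varepsilon$ after polynomially many steps, even if the sets have no common point (Bauschke, Kohlenbach). We determine what remains of this for arbitrary orders. Along every bounded orbit, the distance from an iterate to its predecessors tends to $0$ in quadratic Cesàro mean. For $N\ge3$ and $\varepsilon\le b$, the dimension-free worst-case number of steps until an orbit in a ball of radius $b$ returns to within $\varepsilon$ of itself is a tower of twos of height $2b^2/\varepsilon^2+\log^*N+O(1)$. The upper bound holds for all firmly nonexpansive mappings. For $N=3$, the lower bound needs only sweeps in the orders $1,2,3$ and $1,3,2$. Unbounded orbits need not return at all, and the critical order of growth is $\sqrt{\log^*n}$.

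**Keywords:** Inconsistent feasibility problems, unrestricted products of projections, asymptotic regularity, tower-type bounds, proof mining.

**Mathematics Subject Classification (2020):** 47H09, 47J26, 03F10, 68R15

## 1 Introduction

Let $C_1,\dots,C_N$ be nonempty closed convex subsets of a real Hilbert space $H$, possibly with empty intersection. A *control* is a sequence $(w_k)_{k\ge1}$ in $\{1,\dots,N\}$. Together with $x_0\in H$ it determines the *orbit*
$$x_k:=P_{C_{w_k}}x_{k-1}.$$
We study the quantity
$$d_k:=\min_{0\le l<k}\|x_k-x_l\|.$$
The inequality $d_k<\varepsilon$ says that the iteration has closed a cycle up to $\varepsilon$: some $x_l$ is an $\varepsilon$-fixed point of $P_{C_{w_k}}\circ\dots\circ P_{C_{w_{l+1}}}$.

For the cyclic control and $T:=P_{C_N}\circ\dots\circ P_{C_1}$, one has $d_k\le\|T^{n+1}x_0-T^nx_0\|$ whenever $k\ge(n+1)N$. Hence $d_k\to0$ by Bauschke's zero displacement theorem [2]. Kohlenbach [11] extracted from Bauschke's proof a rate which is polynomial in $1/\varepsilon$, $N$ and norm bounds on $x_0$ and on one point of each set. Sipoș [20] extended this analysis to averaged mappings.

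These arguments concern the powers of one mapping, whereas projection methods are also run with almost cyclic, reshuffled and random controls. Such controls have no period, and a return after *some* number of steps is the least one can ask for. In particular, lower bounds for $d_k$ apply to every form of asymptotic regularity that prescribes the length of the cycle.

The closest results that we know for non-periodic controls in the inconsistent case concern boundedness of orbits (Aharoni, Duchet and Wajnryb [1], Meshulam [13], Bauschke and Tung [3], Reem and Censor [16]) and convergence in distribution for independent controls in Euclidean space (Hermer, Luke and Sturm [9]). See [5] for a survey. In $\mathbb R^d$ a bounded orbit returns close to itself by compactness, but the resulting bound depends on $d$.

Let $\Phi(\varepsilon,b,N)$ be the least $n$ such that, for all $H$, all sets $C_1,\dots,C_N$ and all orbits,
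$$\|x_0\|,\dots,\|x_n\|\le b\ \to\ \exists k\in\{1,\dots,n\}\ (d_k<\varepsilon).$$
Our main result (Theorem 2.13) is that this number exists and that, for $N\ge3$ and $0<\varepsilon\le b$,
$$\log^*\Phi(\varepsilon,b,N)=\frac{2b^2}{\varepsilon^2}+\log^*N+O(1),$$
with an absolute implied constant. In contrast, $\Phi(\varepsilon,b,2)$ is polynomially bounded by [11], since a control on two sets either alternates or produces some $d_k=0$. We also prove the following.

- For finitely many firmly nonexpansive mappings and any control, $\frac1n\sum_{k\le n}d_k^2\to0$ as soon as $\|x_n\|^2=o(\log^*n)$ (Corollary 2.6). For fixed $N\ge3$ and orbits in a ball of radius $b$, the worst-case value of this mean is $(2+o(1))b^2/\log^*n$ (Corollary 2.14).
- The growth condition is sharp. There are three convex sets and a control made of the sweeps $1,2,3$ and $1,3,2$ with $\|x_n\|^2=O(\log^*n)$ and $d_k\ge1/2$ for all $k$. So the zero displacement theorem fails for almost cyclic controls (Theorem 2.15).
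- For every stationary ergodic control of positive entropy without immediate repetitions, there are sets with the same growth bound for which, almost surely, $d_k\ge1/2$ outside a set of times of prescribed small density (Theorem 2.16).

These results bear on proof mining. The bounds obtained in that program usually have low complexity even when the proofs analyzed are highly abstract. Kohlenbach [12] calls this phenomenon proof-theoretic tameness, and [11] is a striking instance. Allowing an arbitrary order gives a statement about the same operators with an equally uniform bound, but no elementary recursive bound exists, whichever proof is analyzed.

Our upper bound uses an energy increment argument, as in Szemerédi's regularity lemma [21]. For that lemma, Gowers [8] showed that towers are necessary, and Fox and Lovász [7] determined the order of the height for one version of it. For the lower bound we prescribe the orbit and take the sets to be convex hulls of its points, in the spirit of Hundal's example [10]. The control comes from a highly nonrepetitive sequence of the kind found by Beck [4].

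**Notations:** $\mathbb N:=\{0,1,2,\dots\}$. Intervals of indices are intervals of integers. We put $\mathrm{tw}_0(a):=a$, $\mathrm{tw}_{r+1}(a):=2^{\mathrm{tw}_r(a)}$, $\kappa_j:=\mathrm{tw}_j(1)$ and $\log^*n:=\min\{j:\kappa_j\ge n\}$.

## 2 Main results

We begin with the upper bound.

**Definition 2.1.** *A mapping $T:H\to H$ is firmly nonexpansive if $\langle Tx-Ty,(x-Tx)-(y-Ty)\rangle\ge0$ for all $x,y\in H$.*

Metric projections have this property. Up to Theorem 2.5, let $T_1,\dots,T_N$ be firmly nonexpansive, let $b>0$ and $n\ge1$, and assume that
$$x_k=T_{w_k}x_{k-1}\quad(1\le k\le n),\qquad\|x_k\|\le b\quad(0\le k\le n).\tag{1}$$

We identify $\{1,\dots,n\}$ with $\mathbb Z/n\mathbb Z$ and equip $H^n$ with the inner product $\frac1n\sum_k\langle f_k,g_k\rangle$. Let $x:=(x_1,\dots,x_n)$, and let $U$ be the cyclic shift $(Uf)_k:=f_{k-1}$.

For an interval $I\subseteq\mathbb Z$, call $k$ and $l$ *$I$-equivalent* if $w_{k-i}=w_{l-i}$ for all $i\in I$, with indices read modulo $n$. Let $E_I$ be the orthogonal projection of $H^n$ which averages over each equivalence class, and let $Q_I:=\mathrm{Id}-E_I$. Then
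$$\|Q_IUf\|=\|Q_{I-1}f\|,\qquad\|Q_{I'}f\|\le\|Q_If\|\quad\text{for }I\subseteq I'.$$
For $I=[0,m)$ we write $E_m$ and $Q_m$. The numbers $V_m:=\|Q_mx\|^2$ satisfy $b^2\ge V_0\ge V_1\ge\dots\ge0$.

**Lemma 2.2.** *Let $m\ge0$, $h\ge1$ and $M:=m+h+h^3$. Then for $0\le j\le h$*
$$\|U^jQ_mx-Q_Mx\|^2\le\Big(1+\frac1h\Big)(V_m-V_M)+\frac{16h^2b^2}n.$$

**Proof:** Put $\Delta:=V_m-V_M$, $\theta:=8b^2/n$ and $y:=(x_0,\dots,x_{n-1})$. If $0\in I$, then $w_k$ is constant on each $I$-class $\Gamma$, so
$$\sum_{k\in\Gamma}\langle(Q_Ix)_k,y_k-x_k\rangle=\frac1{2|\Gamma|}\sum_{k,l\in\Gamma}\langle x_k-x_l,(y_k-x_k)-(y_l-x_l)\rangle\ge0.$$
Since $y$ and $Ux$ differ only in the first coordinate, $\langle Q_Ix,Ux-x\rangle\ge-4b^2/n$. Expanding $\|Q_IUx\|^2$ gives
$$\|Q_Ix\|^2+\|Q_I(Ux-x)\|^2\le\|Q_{I-1}x\|^2+\theta\qquad(0\in I).\tag{2}$$

Applying (2) to $I=[-i,M-i)$ for $0\le i<j$, we obtain
$$\|Q_MU^jx\|^2\ge V_M-h\theta.\tag{3}$$

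For $I=[0,t)$ with $t\ge1$, (2) gives $\|Q_t(Ux-x)\|^2\le V_{t-1}-V_t+\theta$. The left side is nonincreasing in $t$. Averaging over $m<t\le M-h$ therefore yields $\|Q_{M-h}(Ux-x)\|^2\le\Delta/h^3+\theta$. Moreover, $U^jx-x=\sum_{i<j}U^i(Ux-x)$, and $[-i,M-i)\supseteq[0,M-h)$ for $0\le i<j$. Hence
$$\|Q_M(U^jx-x)\|^2\le\Delta/h+h^2\theta.\tag{4}$$

Finally, $Q_MU^jE_mx=0$ because $[j,m+j)\subseteq[0,M)$. Splitting $U^jQ_mx-Q_Mx$ by $E_M$ and $Q_M$, we find
$$\|U^jQ_mx-Q_Mx\|^2=V_m-\|Q_MU^jx\|^2+\|Q_M(U^jx-x)\|^2.$$
The claim follows from (3) and (4). □

A first consequence is a substitute for the limit cycle of the periodic method. On most windows of a prescribed length, the orbit is close to a translate of one function of the last $m$ indices.

**Corollary 2.3.** *Assume (1). Let $\varepsilon>0$ and $g:\mathbb N\to\mathbb N\setminus\{0\}$. Put $L:=\lceil4b^2/\varepsilon^2\rceil$, $\tilde g(m):=m+g(m)+g(m)^3$ and $K:=\tilde g^{(L)}(0)$, the $L$-th iterate. If $n\ge8LK$, then there are $m\le K$, $\xi:\{1,\dots,N\}^m\to H$ and $r_1,\dots,r_n\in H$ such that for all $0\le j\le g(m)$*
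$$\frac1n\sum_{k=m+j+1}^n\|x_{k-j}-\xi(w_{k-j},\dots,w_{k-j-m+1})-r_k\|^2\le\varepsilon^2.$$

**Proof:** Some $m=\tilde g^{(i)}(0)$ with $i<L$ satisfies $V_m-V_{\tilde g(m)}\le b^2/L$. Apply Lemma 2.2 with $h:=g(m)$, let $\xi$ be given by $E_mx$, and put $r:=Q_Mx$. Since $h^2\le K$, both terms in the bound are at most $2b^2/L$. □

The next lemma is the source of the constant $2$ in the height of the tower.

**Lemma 2.4.** *For $e_1,\dots,e_r\in H$ and an integer $p\ge1$ there is $s\in\{1,\dots,p\}$ with*
$$\sum_{i=s+1}^r\|e_i-e_{i-s}\|^2\le2\Big(1+\frac1p\Big)\sum_{i=1}^r\|e_i\|^2.$$

**Proof:** Put $e_i:=0$ for all other $i\in\mathbb Z$. For an interval $W$ of $p+1$ integers,
$$\sum_{i<i'\text{ in }W}\|e_i-e_{i'}\|^2=(p+1)\sum_{i\in W}\|e_i\|^2-\Big\|\sum_{i\in W}e_i\Big\|^2.$$
Summation over all $W$ gives
$$\sum_{s=1}^p(p+1-s)\sum_{i\in\mathbb Z}\|e_i-e_{i-s}\|^2\le(p+1)^2\sum_i\|e_i\|^2.$$
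The weights $p+1-s$ add up to $p(p+1)/2$. □

**Theorem 2.5.** *Assume (1). Let $\varepsilon>0$ and $L:=\lceil2b^2/\varepsilon^2\rceil+1$.*

1. *If $n\ge\mathrm{tw}_{L+1}(48N)$, then $d_k<\varepsilon$ for some $k\in\{1,\dots,n\}$.*
2. *If $n\ge\mathrm{tw}_{L+1}(16N(L+3))$, then $\frac1n\sum_{k=1}^nd_k^2<\varepsilon^2$.*

**Proof:** We may assume $\varepsilon\le2b$. For $0<a\le2b$ put $D:=\frac1n\sum_{k=1}^n\min(d_k,a)^2$. Given $m\ge1$, let
$$p:=2^m,\qquad h:=p^2N^m=(4N)^m,\qquad M:=m+h+h^3.$$

Fix $k$ with $h\le k\le n$, and put $e_l:=(Q_mx)_l-(Q_Mx)_k$ for $l\in(k-h,k]$. This interval meets at most $N^m$ of the $[0,m)$-classes, and $e_l-e_{l'}=x_l-x_{l'}$ within a class. Apply Lemma 2.4 to the indices of each class in increasing order, and use the bound $a^2$ for the at most $p$ initial indices that it leaves out. This gives
$$\sum_{j=0}^{h-1}\min(d_{k-j},a)^2\le2\Big(1+\frac1p\Big)\sum_{j=0}^{h-1}\|(U^jQ_mx-Q_Mx)_k\|^2+pN^ma^2.$$
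For $k<h$ the left side, read cyclically, is at most $ha^2$. Summing over all $k$, dividing by $hn$ and using Lemma 2.2, we get
$$D\le2\Big(1+\frac1p\Big)^2(V_m-V_M)+\frac{a^2}p+\frac{68h^2b^2}n.$$
Since $(1+1/p)^{-2}\ge1-2/p$ and $D\le a^2$, it follows that
$$D\le2(V_m-V_M)+\frac{3a^2}p+\frac{68h^2b^2}n.\tag{5}$$

Starting from $m_0\ge1$, define $h_i:=(4N)^{m_i}$ and $m_{i+1}:=m_i+h_i+h_i^3$. Adding (5) for $m=m_0,\dots,m_{L-1}$ gives
$$LD\le2b^2+6\cdot2^{-m_0}a^2+68b^2m_L/n.\tag{6}$$
We have $m_{i+1}\le(4N)^{4m_i}$, so the numbers $u_i:=16Nm_i$ satisfy $u_{i+1}\le(2^{12}N^5)^{m_i}\le2^{u_i}$. Thus $n\ge\mathrm{tw}_{L+1}(16Nm_0)$ implies
$$n\ge2^{u_L}\ge u_L^2\ge256Lm_L.$$
As $b^2\le L\varepsilon^2/2$, the last term of (6) is then less than $\varepsilon^2/4$.

For the first claim take $a:=\varepsilon$ and $m_0:=3$. For the second take $a:=2b$ and $m_0:=L+3$. In both cases the middle term of (6) is at most $3\varepsilon^2/4$. Hence $LD<2b^2+\varepsilon^2\le L\varepsilon^2$, that is, $D<\varepsilon^2$. □

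**Corollary 2.6.** *Let $(x_n)$ be an orbit of finitely many firmly nonexpansive mappings under any control. If $\|x_n\|^2=o(\log^*n)$, then $\frac1n\sum_{k=1}^nd_k^2\to0$.*

**Proof:** Fix $\varepsilon>0$ and use $b:=\max(1,\|x_0\|,\dots,\|x_n\|)$. Then $L=o(\log^*n)$, so $L+1+\log^*(16N(L+3))<\log^*n$ for large $n$. For these $n$, Theorem 2.5(2) applies. □

We now turn to the lower bound. The iterates will record how long ago each block of indices was last used.

A *history of length $k\ge0$* is a sequence
$$v=(v_0,v_1,\dots)=(w_k,\dots,w_1,0,0,\dots),$$
where $w_1,\dots,w_k\in\{1,\dots,N\}$ and consecutive $w_i$ are different. Let $Sv:=(v_1,v_2,\dots)$. For $v\ne v'$ put $s(v,v'):=\min\{t:v_t\ne v'_t\}$.

**Definition 2.7.** *Let $\ell\in\mathbb N$, $\mu\in(0,1]$ and $q:=1/(1+\mu)$. The age of a block $\alpha\in\{0,\dots,N\}^{\ell+1}$ in $v$ is the least $t$ with $(v_t,\dots,v_{t+\ell})=\alpha$, or $\infty$ if there is none. The vector $z(v)=z^{\ell,\mu}(v)$ in the Euclidean space indexed by these blocks has the coordinates*
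$$z_\alpha(v):=q^{\text{age of }\alpha\text{ in }v},\qquad q^\infty:=0.$$

Different blocks cannot have the same finite age. So for $v$ of length $k$,
$$\|z(v)\|^2\le\frac1{1-q^2}\le\frac2\mu,\qquad\|z(v)\|^2\le k+1.\tag{7}$$

**Lemma 2.8.** *Let $v\ne v'$ be histories, $z:=z(v)$, $z':=z(v')$ and $s:=s(v,v')$. Then*
$$\langle z(Sv)-z,z'-z\rangle\le\frac\mu2\big(\|z'\|^2-\|z\|^2-\|z'-z\|^2\big)+2\cdot\mathbf 1_{\ell\ge s}.$$

**Proof:** Let $\alpha:=(v_0,\dots,v_\ell)$. Then $z_\alpha=1$, and $z_\beta(Sv)=(1+\mu)z_\beta$ for $\beta\ne\alpha$. The left side therefore equals
$$\mu\langle z,z'-z\rangle+(1+\mu-z_\alpha(Sv))(1-z'_\alpha).$$
The last product is at most $2$. It vanishes if $\ell<s$, since then $z'_\alpha=1$. □

Put $\ell_i:=\lfloor2^{i-1}\rfloor$, so that $(\ell_i)_{i\in\mathbb N}=(0,1,2,4,\dots)$. The next lemma uses a periodicity argument of Fine–Wilf type [6]. A similar device occurs in Robson [17].

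**Lemma 2.9.** *If $\ell_i<s(v,v')\le\ell_{i+1}$, then $z=z^{\ell_i,2^{-i}}$ satisfies $\|z(v)-z(v')\|\ge2^{-i}/6$.*

**Proof:** Write $\ell:=\ell_i$, $s:=s(v,v')$ and $t:=s-\ell$. Then $1\le t\le\max(1,\ell)\le2^i$. The blocks $\alpha:=(v_t,\dots,v_s)$ and $\alpha':=(v'_t,\dots,v'_s)$ differ, while $v$ and $v'$ have the same blocks at all starting positions less than $t$.

Suppose that both $\alpha$ and $\alpha'$ occur at such positions, say at $t-p$ and $t-p'$. Then $v_r=v_{r-p}$ and $v'_r=v'_{r-p'}$ for $t\le r\le s$. If $p=p'$, then $v_s=v_{s-p}=v'_{s-p}=v'_s$. If $p\ne p'$, then $2\le t\le\ell$, so $s-p$ and $s-p'$ lie in $[t,s)$ and
$$v_s=v_{s-p}=v'_{s-p}=v'_{s-p-p'}=v_{s-p-p'}=v_{s-p'}=v'_{s-p'}=v'_s.$$
Both cases contradict the definition of $s$.

Hence one of the two blocks has age $t$ in one history and age at least $t+1$ in the other. The corresponding coordinates differ by at least $q^t(1-q)\ge e^{-1}2^{-i-1}\ge2^{-i}/6$. □

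We combine these vectors on many scales. Put $c_i:=2^{-10i^2}$, so that $\sum_{i'\ge i}c_{i'}\le\frac54c_i$. For $j\ge3$ put
$$\lambda_j:=\ell_{3\kappa_j}=8^{\kappa_j}/2,\qquad\mu_j:=c_{3\kappa_j},\qquad R_j:=\mu_j^{-2}=2^{180\kappa_j^2}.$$
Since $\kappa_j\ge16$, we have
$$\kappa_{j+1}\le R_j\le\kappa_{j+2},\qquad\log_2R_{j+1}=180\cdot4^{\kappa_j}.\tag{8}$$

Fix $j_0\ge3$ and $J\subseteq[j_0,\infty)$. Let $i_0:=3\kappa_{j_0}$ and $A:=36\cdot4^{i_0}/c_{i_0}$, which depend only on $j_0$. A *component* is one of the following triples $(\ell,\mu,\gamma)$:

- for each $i\in\mathbb N$, the *memory* $(\ell_i,2^{-i},Ac_i)$;
- for each $j\in J$, the *clock* $(\lambda_j,\mu_j,\gamma_j)$, where $q_j:=1/(1+\mu_j)$ and
$$\gamma_j:=\frac{1-q_j^2}{2(1-q_j^{R_j})^3}.$$

The memories will absorb the error terms of Lemma 2.8. The $j$-th clock will separate times whose difference lies in $[R_j,R_{j+1})$.

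We have $q_j^{R_j}\le2^{-1/\mu_j}\le\mu_j$, $(1-\mu_j)^{-3}\le1+4\mu_j$ and $1-q_j^2\le2\mu_j$. Hence
$$\gamma_j\le2\mu_j,\qquad\frac{\gamma_j}{1-q_j^2}\le\frac12+2\mu_j.\tag{9}$$
In particular, the weights $\gamma$ of the components with $\ell=\ell_i$ add up to at most $2Ac_i$.

Below, sums without an index range over all components. Define
$$\rho(v):=\Big(\sum\gamma\mu\|z^{\ell,\mu}(v)\|^2\Big)^{1/2},\qquad\tau(v):=\sqrt{5A+\rho(v)^2}.$$
By (7), $\rho(v)^2\le2\sum\gamma\le5A$. With the standard basis $e_0,\dots,e_N$ of $\mathbb R^{N+1}$, put
$$X(v):=\Big(\tau(v)e_{v_0},\ \big(\sqrt\gamma\,z^{\ell,\mu}(v)\big)_{(\ell,\mu,\gamma)}\Big).$$
Let $H$ now be the Hilbert sum of the countably many Euclidean spaces involved.

**Lemma 2.10.** *For every history $v$ of length $k$,*
$$\|X(v)\|^2\le14A+\tfrac12\min(|J|,\log^*k).\tag{10}$$
*If $C_a$ is the closed convex hull of $\{X(v):v_0=a\}$, where $1\le a\le N$, then $P_{C_a}X(Sv)=X(v)$ whenever $v_0=a$.*

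**Proof:** The first entry contributes at most $10A$ to $\|X(v)\|^2$, and the memories at most $\sum_iAc_i2^{i+1}\le3A$. By (7) and (9), the $j$-th clock contributes at most $\frac12+2^{-j}$. If $j\ge\log^*k$, it contributes at most $2\mu_j(\kappa_j+1)\le2^{-j}$. This proves (10).

For the second claim it suffices to show that
$$\langle X(Sv)-X(v),X(v')-X(v)\rangle\le0\tag{11}$$
when $v\ne v'$ and $v_0=v'_0=a$. Let $s:=s(v,v')\ge1$, let primes denote values at $v'$, and put
$$\sigma:=\Big(\sum\gamma\mu\|z^{\ell,\mu}(v')-z^{\ell,\mu}(v)\|^2\Big)^{1/2}.$$
Then $|\rho'-\rho|\le\sigma$. Since $\sqrt{5A+\rho^2}$ has derivative at most $1/\sqrt2$ on $[0,\sqrt{5A}]$, we get $(\tau'-\tau)^2\le\sigma^2/2$. As $v_1\ne a$, the first entry contributes to (11) the amount
$$-\tau(\tau'-\tau)=\tfrac12(\tau^2-\tau'^2)+\tfrac12(\tau'-\tau)^2\le\tfrac12(\rho^2-\rho'^2)+\tfrac14\sigma^2.$$
By Lemma 2.8, the other entries contribute at most
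$$\tfrac12(\rho'^2-\rho^2-\sigma^2)+2\sum_{\ell\ge s}\gamma.$$
So the left side of (11) is at most $-\sigma^2/4+2\sum_{\ell\ge s}\gamma$. Choose $i$ with $\ell_i<s\le\ell_{i+1}$. Lemma 2.9, applied to the $i$-th memory, gives
$$\frac{\sigma^2}4\ge\frac{Ac_i8^{-i}}{144}\ge5Ac_i2^{-20i-10}=5Ac_{i+1}\ge2\sum_{\ell\ge s}\gamma.\qquad\square$$

Let $w$ be a control with $w_{k+1}\ne w_k$ for all $k$, and put $w_k:=0$ for $k\le0$. By Lemma 2.10, the points
$$x_k:=X(w_k,w_{k-1},\dots)\qquad(k\ge0)$$
form an orbit for $C_1,\dots,C_N$. Neither the sets nor $x_0$ depend on $w$.

Write $B_j(k):=(w_k,\dots,w_{k-\lambda_j})$. We call a time $k\ge1$ *fresh* if
$$B_j(k)\ne B_j(k-t)\qquad\text{for all }j\ge j_0\text{ and }1\le t\le3R_{j+1}.$$
We call $k$ *good* if, for each $1\le r\le k$, at least half of the times in $(k-r,k]$ are fresh. Good times are fresh. Counting zeros shows that an equality $B_j(k)=B_j(k-t)$ with $k,t\ge1$ can only hold between blocks without zeros.

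**Lemma 2.11.** *Let $0\le k'<k$.*

1. *If $w_k\ne w_{k'}$, or if $k$ is fresh and $k-k'<R_{j_0}$, then $\|x_k-x_{k'}\|\ge1$.*
2. *Let $R_j\le k-k'<R_{j+1}$ with $j\in J$. If $k$ is good, then $\|x_k-x_{k'}\|\ge1/2$. If all positive times are fresh and $k'\ge R_j$, then $\|x_k-x_{k'}\|\ge1$.*

**Proof:** Let $v,v'$ be the histories at the times $k,k'$.

1. If $w_k\ne w_{k'}$, the first entry of $X$ gives the claim. Otherwise $1\le s(v,v')\le\lambda_{j_0}=\ell_{i_0}$ by freshness. Lemma 2.9 then applies with some $i<i_0$ and gives $\|x_k-x_{k'}\|^2\ge Ac_i4^{-i}/36\ge1$.

2. We use only the $j$-th clock, and write $R,q,B,z$ for $R_j,q_j,B_j,z^{\lambda_j,\mu_j}$. The choice of $\gamma_j$ ensures that
$$\gamma_j(1-q^R)^2\sum_{t=0}^{R-1}q^{2t}=\frac{1+q^R}2\ge\frac12.\tag{12}$$

Let $F$ be the set of $t\in[0,R)$ for which $k-t$ is fresh. The blocks $\alpha=B(k-t)$ with $t\in F$ are pairwise different. None of them equals $B(k'-t')$ with $0\le t'<2R$, because $1\le(k-t)-(k'-t')\le3R_{j+1}$. Hence
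$$z_\alpha(v)-z_\alpha(v')\ge q^t-q^{2R}\ge q^t(1-q^R).$$
These coordinates contribute at least $\gamma_j(1-q^R)^2\sum_{t\in F}q^{2t}$ to $\|x_k-x_{k'}\|^2$.

If $k$ is good, then $F$ contains at least half of each initial segment of $[0,R)$. Partial summation gives $\sum_{t\in F}q^{2t}\ge\frac12\sum_{t<R}q^{2t}$, so the contribution is at least $1/4$ by (12).

If all positive times are fresh, the contribution is at least $1/2$. If moreover $k'\ge R$, the blocks $\alpha'=B(k'-t)$ with $0\le t<R$ are pairwise different, and $\alpha'\ne B(l)$ for $k'-t<l\le k$. They therefore give $R$ further coordinates, with $z_{\alpha'}(v')-z_{\alpha'}(v)\ge q^t-q^{t+R}$. By (12) these contribute another $1/2$. □

The following is a variant of Beck's theorem [4]. We include a proof by the counting method of [14, 18].

**Lemma 2.12.** *For $j_0=3$ there is a concatenation of the sweeps $1,2,3$ and $1,3,2$ for which all positive times are fresh.*

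**Proof:** Put $n_j:=\lambda_j/4$. Call a binary word admissible if, for every $j\ge3$, no factor of length $n_j$ occurs at two positions that differ by a number in $[1,R_{j+1}]$. Let $G_r$ count the admissible words of length $r$. We show by induction that $G_{r+1}\ge\frac32G_r$.

An inadmissible one-letter extension of an admissible word of length $r$ ends, for some $j$, in a factor of length $n_j$ which also occurs $t\le R_{j+1}$ places earlier. It is determined by $j$, $t$ and its admissible prefix of length $r+1-n_j$. The induction hypothesis thus gives
$$2G_r-G_{r+1}\le G_r\sum_{j\ge3}R_{j+1}(2/3)^{n_j-1}\le G_r/2.$$
Here the $j$-th summand is at most $2^{-j}$, by (8), $n_j\ge8192\cdot4^{\kappa_j}$ and $2/3\le2^{-1/2}$.

By König's lemma there is an infinite admissible word. Replace its two letters by the two sweeps. Suppose that $B_j(k)=B_j(k-t)$ with $k\ge1$ and $1\le t\le3R_{j+1}$. These blocks contain no zeros, and the positions of the index $1$ show that $3\mid t$. Each block contains at least $n_j$ complete sweeps, which contradicts admissibility. □

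**Theorem 2.13.** *There is an absolute constant $K_0$ such that for all $N\ge3$ and $0<\varepsilon\le b$*
$$\frac{2b^2}{\varepsilon^2}+\log^*N-K_0\le\log^*\Phi(\varepsilon,b,N)\le\frac{2b^2}{\varepsilon^2}+\log^*N+5.$$
*The lower bound is witnessed by polytopes in the ball of radius $b$ and, for $N=3$, by a control made of the sweeps $1,2,3$ and $1,3,2$.*

**Proof:** The upper bound follows from Theorem 2.5(1), since $48N\le\mathrm{tw}_2(N)$.

For the lower bound let $n\ge N$, $N':=\lfloor N/3\rfloor$, $j_0:=3$ and
$$J:=\{j\ge3:R_j\le n,\ R_{j+1}>N'\}.$$
Take the control of Lemma 2.12 and add $3(k\bmod N')$ to its $k$-th term. The new control takes values in $\{1,\dots,N\}$, and each of its terms determines the old one. So it has no immediate repetitions, and all positive times remain fresh. Moreover, $w_k\ne w_{k'}$ for $0<k-k'<N'$.

Every number in $[1,n]$ is less than $N'$, is less than $R_3$, or lies in $[R_j,R_{j+1})$ for some $j\in J$. By Lemma 2.11, the points $x_{3n},\dots,x_{4n}$ therefore have mutual distances at least $1$.

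For $j\in J$, (8) gives $\kappa_{j+1}\le n$ and $N\le3R_{j+1}\le\kappa_{j+4}$. Hence $|J|\le\log^*n-\log^*N+4$. With $K_0:=28A+4$, which is absolute because $j_0=3$, (10) yields
$$2\|x_k\|^2\le K_0+\log^*n-\log^*N.\tag{13}$$

If $2b^2/\varepsilon^2\ge K_0$, choose $n:=\kappa_r$ with $r:=\log^*N+\lfloor2b^2/\varepsilon^2-K_0\rfloor$, and scale the orbit segment and the sets by $\varepsilon$. By (13) the segment lies in the ball of radius $b$. Thus $\Phi(\varepsilon,b,N)>\kappa_r$, so $\log^*\Phi(\varepsilon,b,N)\ge r+1$.

If $2b^2/\varepsilon^2<K_0$, it suffices that $\Phi(\varepsilon,b,N)>N$. To see this, start at $0$ and project onto $N$ singletons given by orthogonal vectors of norm $b$.

Finally, a finite orbit does not change when each set is replaced by the convex hull of the iterates obtained by projecting onto it, or by $\{0\}$ if it is not used. □

**Corollary 2.14.** *Fix $N\ge3$ and $b>0$. Over all orbits $x_0,\dots,x_n$ of $N$ projections that lie in the ball of radius $b$ of some Hilbert space, the suprema of*
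$$\min_{1\le k\le n}d_k\qquad\text{and}\qquad\Big(\frac1n\sum_{k=1}^nd_k^2\Big)^{1/2}$$
*are both $(1+o(1))\,b\sqrt{2/\log^*n}$ as $n\to\infty$. The same holds for firmly nonexpansive mappings.*

**Proof:** Rescaling the orbit in (13) gives the lower bound $b\sqrt{2/(K_0+\log^*n)}$ for the first quantity, which is at most the second. For $\eta>0$ and $\varepsilon:=(1+\eta)b\sqrt{2/\log^*n}$, the number $L$ in Theorem 2.5 is $(1+\eta)^{-2}\log^*n+O(1)$. So part 2 of that theorem applies for all large $n$. □

Using infinitely many clocks, we see that $o(\log^*n)$ cannot be replaced by $O(\log^*n)$ in Corollary 2.6.

**Theorem 2.15.** *There are nonempty closed convex sets $C_1,C_2,C_3\subseteq\ell^2$, a starting point and a control made of the sweeps $1,2,3$ and $1,3,2$ such that*
$$\|x_k-x_l\|\ge\tfrac12\quad(k\ne l),\qquad\|x_k\|^2\le\tfrac12\log^*k+O(1).$$

**Proof:** Take $N:=3$, $j_0:=3$, $J:=[3,\infty)$ and the control of Lemma 2.12. All positive times are good, so Lemmas 2.10 and 2.11 apply. □

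Random controls behave in the same way at most times. We use the recurrence time theorem of Ornstein and Weiss ([15], see also [19], Section II.5): for a stationary ergodic process $(\omega_k)$ over a finite alphabet, with entropy $h$ in bits, almost surely
$$\frac1\ell\log_2\min\{t\ge1:(\omega_{t+1},\dots,\omega_{t+\ell})=(\omega_1,\dots,\omega_\ell)\}\to h.$$

**Theorem 2.16.** *Let $(w_k)_{k\in\mathbb Z}$ be a stationary ergodic process in $\{1,\dots,N\}$ of positive entropy, with $w_{k+1}\ne w_k$ almost surely, and let $\delta>0$. There are nonrandom closed convex sets $C_1,\dots,C_N\subseteq\ell^2$ and a nonrandom $x_0$ such that, almost surely, the orbit under $(w_k)_{k\ge1}$ satisfies $\|x_k\|^2\le\frac12\log^*k+O(1)$ and*
$$\liminf_{n\to\infty}\frac1n\,\big|\{1\le k\le n:d_k\ge\tfrac12\}\big|\ge1-\delta.$$

**Proof:** By (8), $\log_2(3R_{j+1})/\lambda_j\to0$. Apply the recurrence time theorem to the reversed process, which is ergodic and has the same entropy. It yields $j_0\ge3$ such that, with probability at least $1-\delta/2$,
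$$(w_0,\dots,w_{-\lambda_j})\ne(w_{-t},\dots,w_{-t-\lambda_j})\qquad(j\ge j_0,\ 1\le t\le3R_{j+1}).$$
Use the construction with this $j_0$ and $J:=[j_0,\infty)$. The norm bound is (10).

Replacing the terms with $k\le0$ by zeros creates no new equalities $B_j(k)=B_j(k-t)$ at positive times $k$. By Birkhoff's ergodic theorem, the times that are not fresh thus have upper density at most $\delta/2$ almost surely.

Take the largest $k\le n$ that is not good, remove an interval $(k-r,k]$ witnessing this, and repeat to the left of it. The resulting disjoint intervals cover all times in $[1,n]$ that are not good, and in each of them more than half of the times are not fresh. Hence the times that are not good have upper density at most $\delta$. At every good time, $d_k\ge1/2$ by Lemma 2.11. □

**Remark 2.17.**

1. Theorem 2.16 covers independent fair choices between the sweeps $1,2,3$ and $1,3,2$, because this process becomes stationary and ergodic after a uniform random shift by $0$, $1$ or $2$.
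2. For independent uniform indices in $\{1,2,3\}$, immediate repetitions do not move the iterate. Deleting them leaves the stationary random walk on a triangle, which has positive entropy, and the remaining steps have density $2/3$. The conclusion therefore holds with $\frac23(1-\delta)$ in place of $1-\delta$. For both randomized methods, the order $b^2/\log^*n$ of the bound on $\frac1n\sum_{k\le n}d_k^2$, where $b$ bounds the first $n$ iterates, cannot be improved.
3. The constant $K_0$ is very large, and we have not tried to optimize it. The dimensions in Theorem 2.13 are necessarily of tower size when $b/\varepsilon$ is large, since a ball of radius $b$ in $\mathbb R^d$ contains at most $(1+2b/\varepsilon)^d$ points with mutual distances at least $\varepsilon$.
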